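# Temporal Network Creation Games: The Time Cost of Selfish Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Transportation and information networks are judged both by what they cost and by how long they take to deliver. Gawendowicz, Klodt, Morgensterns and Skretas [2026] introduced a network creation game in which agents buy edges and choose their time labels, and they studied the cost of its equilibria. We ask how much time the equilibria need. We consider their Arbitrary Low Label model with strict paths and $n\ge4$ agents, where Nash equilibria were known to exist only for $n\le 6$.

We determine all Nash equilibria of this model. They exist for every $n\ge 4$, and each consists of two squared paths joined by two edges. The Price of Anarchy is therefore exactly 1. However, every equilibrium lasts at least $3n/4-1$ time steps, while a central planner needs only four steps at the same cost. A few free public edges change this picture. For every fixed $r\ge1$, the fastest equilibrium under the best choice of $r$ public edges lasts $\frac{r+3}{r+2}\log_{r+1}n\pm O(\log\log n)$ steps.

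## 1 Introduction

Consider a company in which every employee has news that must reach all colleagues. News spreads in meetings of two people, and whoever calls a meeting bears its cost. A manager can inform all $n$ employees with $2n-4$ meetings, and no schedule uses fewer. If the employees arrange the meetings themselves, the company may lose in two ways: there may be too many meetings, or the schedule may take too long.

Temporal network creation games [Bilò et al., 2023] were designed to measure the first loss. In the original game, the time of each possible connection is part of the input. In the game of Gawendowicz et al. [2026], the buyer of a connection chooses its time. The length of the schedule is then an outcome of the game, and it makes sense to ask about the second loss:

> *How quickly can a network that is built and scheduled by selfish agents deliver?*

If there is a first admissible time step, the question has a degenerate answer. The clique in which all edges use that step is an equilibrium, because nobody can schedule anything earlier. The Arbitrary Low Label model of Gawendowicz et al. removes this boundary effect by allowing all integers as labels. For strict paths, they showed that its Price of Anarchy (PoA) is at most $1+\frac1{n-2}$. They also found equilibria for $n\le6$ and left existence open beyond that.

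### 1.1 Our Contribution

We answer the question for the Arbitrary Low Label model with strict paths and $n\ge4$. As in the original model, all edges cost the same and adjacent edges may share a label.

First, we classify the equilibria, including the owner of each edge and the possible labels (Theorem 13). This settles existence and shows that the PoA and the Price of Stability (PoS) are both 1. It also gives the exact minimum lifetime of an equilibrium, which is linear in $n$.

Second, we let a planner provide $r$ free edges before the game starts. For each fixed $r\geq 1$, we determine the smallest lifetime of a resulting equilibrium, including the leading constant (Theorems 15 and 19). A single public edge lowers it from about $\frac34n$ to about $\frac43\log_2n$. Table 1 summarizes the results.

| Setting | Number of edges | Smallest lifetime |
|---|---|---|
| Social optimum | $2n-4$ | at most $4$ [Prop. 2] |
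| Equilibrium, no public edges | always $2n-4$ [Thm. 13] | $\lfloor(3\lceil n/2\rceil-1)/2\rfloor$ [Cor. 14] |
| Equilibrium, best $r\ge1$ public edges | $2n-4$ suffice [Thm. 15] | $\frac{r+3}{r+2}\log_{r+1}n\pm O(\log\log n)$ [Thms. 15, 19] |

*Table 1: Results for strict paths and arbitrary integer labels. In the last row, $r$ is fixed and public edges are counted.*

Section 2 defines the model. Section 3 develops tools for any number of public edges. Section 4 treats the game without public edges, and Section 5 the game with them.

### 1.2 Related Work

Network creation games go back to Fabrikant et al. [2003], and the reachability objective to Bala and Goyal [2000]. Bilò et al. [2023] combined these with the temporal graphs of Kempe et al. [2002].

The closest work is that of Gawendowicz et al. [2026]. The deviation in our Lemma 3 is the one behind their Lemma 4 and Theorem 21. They use it to count edges, whereas we also track the direction in which each edge is used. Their equilibria for $n=4,5,6$ belong to the family in our classification. Bui-Xuan et al. [2026] study freely chosen positive labels with distance costs, and construct equilibria of linear temporal diameter for high edge prices. In their game, the clique with a single label is always an equilibrium too. Subsidies have been used to stabilize cheap static networks, for example by Augustine et al. [2015].

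Temporally connected graphs with few edges are the subject of gossip theory. The bound $2n-4$ was proved by Baker and Shostak [1972], among others, and our Lemma 16 adapts their induction. Every optimal gossip scheme contains a four-cycle [Kleitman and Shearer, 1980; Bumby, 1981]. Labahn [1995] analyzed the structure of optimal schemes and their minimum number of rounds, which is logarithmic when each person takes part in at most one call per round. These results concern centrally planned schedules. Of them, we use only the bound $2n-4$.

## 2 Preliminaries

### 2.1 Temporal Graphs

A *temporal graph* is a simple undirected graph $G=(V,E)$ with a labeling $\lambda\colon E\to\mathbb Z$. We write $n=|V|$ and $m=|E|$. The *lifetime* of $G$ is $\max\lambda-\min\lambda+1$. A *temporal path* is a path whose labels strictly increase. A vertex *reaches* itself and the end of every temporal path that starts at it. The graph is *temporally connected* if every vertex reaches every other.

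Let $G$ be temporally connected. We write $\operatorname{arr}_x(v)$ for the smallest last label of a temporal path from $x$ to $v$, with $\operatorname{arr}_x(x)=-\infty$. An edge $e=\{u,v\}$ *carries $x$ to $v$* if $\operatorname{arr}_x(u)<\lambda(e)$. For $v\neq x$, the smallest label of an edge that carries $x$ to $v$ is $\operatorname{arr}_x(v)$.

Choose one such edge of smallest label for each $v\ne x$, and call it the *entering edge* of $v$. Any such choice gives a spanning tree, called a *foremost tree* of $x$. Its path from $x$ to $v$ is temporal and arrives at time $\operatorname{arr}_x(v)$.

The *completion time* of $v$ is $\tau(v)=\max_x\operatorname{arr}_x(v)$. For every edge $\{u,v\}$ with label $t$,

$$\tau(u)<t\quad\Longrightarrow\quad\tau(v)\le t. \tag{1}$$

A *call sequence* is a finite sequence of pairs of people, with repetitions allowed. A *walk* moves from person to person along calls at increasing positions of the sequence. The sequence is *complete* if there is a walk from everyone to everyone.

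**Theorem 1** (Baker and Shostak, 1972). *A complete call sequence on $n\ge4$ people has at least $2n-4$ calls.*

Sorting the edges by label, with ties broken arbitrarily, shows that a temporally connected graph with $n\geq4$ has $m\ge2n-4$.

### 2.2 The Model

The agents are the vertices, and $n\ge4$. Agent $u$ chooses a finite set $S_u\subseteq(V\setminus\{u\})\times\mathbb Z$, where $(v,t)\in S_u$ is a purchase of the edge $\{u,v\}$ with label $t$. The resulting temporal graph $G$ contains all purchased edges, each with the smallest label purchased for it. The cost of $u$ is

$$|S_u|+K\cdot|\{v: u\text{ does not reach }v\}|,\qquad K\ge2 .$$

A strategy profile is a *Nash equilibrium* (NE) if no agent can lower its cost by changing its own strategy. The *social cost* is the sum of all costs. The PoA and PoS are the largest and smallest social cost of an NE, divided by the optimal social cost. This is the variant $(<,0,\emptyset)$ of Gawendowicz et al. [2026].

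If $u$ does not reach $v$, then buying $\{u,v\}$ lowers the cost of $u$ and harms nobody. Hence equilibria and social optima are temporally connected. For the same reason, we only need to consider deviations after which the deviating agent reaches everyone.

**Proposition 2.** *The optimal social cost is $2n-4$, and it is attained with lifetime at most 4.*

*Proof.* The lower bound is Theorem 1. For the upper bound we use the classical gossip scheme. Label a four-cycle $2,3,2,3$. Join every other vertex to one fixed cycle vertex with label 1, and to a second fixed cycle vertex with label 4. This graph is temporally connected and has $2n-4$ edges. ∎

### 2.3 Variants

In the *Public Edge model*, a planner first fixes at most $r$ labeled edges. They act as purchases for which no agent pays. Let $L_r(n)$ be the smallest lifetime of an NE, taken over all choices of the planner. The case $r=0$ is the original game. Constants in $O(\cdot)$ may depend on $r$.

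In an NE, removing any purchase of an agent changes the graph. Thus each edge is either bought by exactly one agent, who determines its label, or is provided only by the planner. In the first case we call the edge *private*, and write $u\to v$ if $u$ is its owner. In the second case we call it *public*. Temporal paths may use edges in both directions.

## 3 Structure of Equilibria

### 3.1 Necessary Conditions

Fix an NE with at most $r$ public edges. A private edge $e=(u\to v)$ *delivers* $x$ if $v\ne x$, the edge $e$ carries $x$ to $v$, and no other edge with label at most $\lambda(e)$ carries $x$ to $v$. Equivalently, $e$ is the entering edge of $v$ in every foremost tree of $x$.

**Lemma 3.** *Every edge owned by $u$ delivers $u$. For every $x$, at most one edge owned by $u$ fails to deliver $x$.*

*Proof.* If $u\to v$ does not deliver $u$, then some foremost tree of $u$ avoids it, and $u$ can drop it.

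Now let $x\ne u$, and suppose that neither $u\to v$ nor $u\to v'$ delivers $x$. Entering edges are chosen independently, so there is a foremost tree $T$ of $x$ that uses neither edge in the direction away from $u$. Let $u$ drop both edges and buy $\{u,x\}$ with a label below all labels in use.

Consider the path of $T$ from $x$ to any vertex $w$. If it avoids $u$, then $u$ can follow it after the new edge. Otherwise its part from $u$ to $w$ is unaffected by the change. So $u$ still reaches everyone and pays less, a contradiction. ∎

We call a private edge $u\to v$ a *push* if its label exceeds $\tau(u)$, and a *report* otherwise.

**Lemma 4.** *Every agent owns at most one report. A push $u\to w$ has label $\tau(w)$, so $\tau(u)<\tau(w)$. No vertex receives two pushes.*

*Proof.* Choose $x$ with $\operatorname{arr}_x(u)=\tau(u)$. No report of $u$ delivers $x$, so Lemma 3 gives the first claim.

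A push $u\to w$ delivers $u$, so its label is $\operatorname{arr}_u(w)\le\tau(w)$. Equality follows from (1). Two pushes into $w$ would have the same label and would both carry every vertex to $w$. Neither would then deliver its owner. ∎

If $w$ receives a push, we call $w$ *pushed*. We write $\pi(w)$ for the owner of that push and $B(w)$ for the set of vertices that the push does not deliver. Thus $x\in B(w)$ if and only if $x=w$ or some other edge with label at most $\tau(w)$ carries $x$ to $w$. Lemma 3 gives three rules.

* **(P1)** $\pi(w)\notin B(w)$.
* **(P2)** If $\pi(w)$ owns a report, that report delivers every vertex of $B(w)$.
* **(P3)** If $w\ne w'$ and $\pi(w)=\pi(w')$, then $B(w)\cap B(w')=\emptyset$.

Let $T$ be a foremost tree of $x$. An edge $u\to v$ is *forward* in $T$ if it is the entering edge of $v$, and *backward* if it is the entering edge of $u$. An agent $u\neq x$ is *full* if all edges that it owns, possibly none, are forward. We denote the numbers of backward edges, public edges and full agents of $T$ by $\operatorname{back}(T)$, $\operatorname{pub}(T)$ and $\operatorname{full}(T)$.

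**Lemma 5.** *Every foremost tree $T$ satisfies*

$$\operatorname{back}(T)+\operatorname{pub}(T)+\operatorname{full}(T)\le 2n-2-m+r\le r+2 .$$

*Proof.* There are at least $m-r$ private edges. By Lemma 3, at most $n-1-\operatorname{full}(T)$ of them are not forward. Exactly $n-1-\operatorname{back}(T)-\operatorname{pub}(T)$ are forward. This gives the first inequality, and Theorem 1 gives the second. ∎

Let $H$ be the set of edges $\{u,v\}$ with label at most $\min\{\tau(u),\tau(v)\}$, viewed as a spanning subgraph. Let $X$ be the set of vertices $v$ that have no edge $\{u,v\}$ with $\tau(u)<\lambda(\{u,v\})=\tau(v)$. By definition and Lemma 4, $H$ contains no push and $X$ contains no pushed vertex. Every vertex of minimum completion time lies in $X$.

**Lemma 6.** *A temporal path that arrives at $v$ before time $\tau(v)$ lies in $H$. If $v\in X$, so does a temporal path that arrives at time $\tau(v)$. In particular, every vertex reaches every vertex of $X$ within $H$. Moreover,*

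$$m\ge|H|+n-|X| .$$

*Proof.* Suppose that a temporal path arrives at $v$ at time $t\le\tau(v)$ and uses an edge outside $H$. By (1), both endpoints of that edge have completion time at most its label. Hence the next edge of the path is also outside $H$, and so on up to the last edge $\{u,v\}$. It follows that $\tau(v)=t$ and $\tau(u)<t$, so $v\notin X$. This proves the statements about paths.

Each $v\notin X$ has an edge outside $H$ whose other endpoint has smaller completion time. These $n-|X|$ edges are distinct. ∎

### 3.2 A Family of Equilibria

**Definition 7** (Double tree). Partition $V$ into two rooted trees whose roots $a_0$ and $b_0$ have exactly one child each, called $a_1$ and $b_1$. These four vertices form the *core*. Color the vertices so that each vertex and its children have pairwise different colors. The *double tree* has the following edges.

* *Tree edges:* every non-root vertex buys the edge to its parent.
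* *Cross edges:* $a_0\to b_1$ and $b_0\to a_1$.
* *Return edges:* every $w$ outside the core receives an edge from a vertex $\sigma(w)$. If $w$ has a proper ancestor of its own color, then $\sigma(w)$ is the nearest one, and it buys the edge. Otherwise $\sigma(w)$ is the root of the tree of $w$, and the edge is public.

The labels may be any integers that satisfy three conditions.

* **(L1)** The tree edges from the children of a vertex share one label. It is smaller than the label of the edge from that vertex to its parent, if there is one.
* **(L2)** Both cross edges are later than all tree edges.
* **(L3)** A return edge from $u$ is later than the cross edge at $u$ if $u$ is in the core. Otherwise it is later than the return edge into $u$.

Since $\sigma(w)$ is never the parent of $w$, the graph is simple. It has $(n-2)+2+(n-4)=2n-4$ edges. The return edges form a forest in which each component contains exactly one core vertex.

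Let $h$ be the largest depth in the two trees. Let $g$ be the largest depth in the return forest, rooted at the core. Give the tree edge of a vertex of depth $d$ the label $h-d+1$, and the cross edges the label $h+1$. Give the return edge into a vertex of return depth $j$ the label $h+1+j$. This *standard labeling* satisfies (L1)–(L3) and has lifetime $h+1+g$.

**Theorem 8.** *Every double tree is an NE of the game with its public edges.*

*Proof.* Every vertex reaches both core vertices of its own tree by tree edges. It therefore reaches each core vertex no later than the cross edge at that vertex. From there it reaches all remaining vertices by return edges. So the graph is temporally connected.

By (L2) and (L3), every temporal path consists of tree edges, then at most one cross edge, and then return edges. Any of these parts may be empty. By (L1), the tree part either goes only upward or is a single step downward.

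Fix an agent $u$, without loss of generality in the tree of $a_0$. It buys one tree or cross edge, and return edges to vertices $w_1,\dots,w_k$, where $k\ge0$. Let $G'$ be the graph without these $k+1$ edges. Put $w_0=b_1$, and let $U_i$ be the set of vertices that reach $w_i$ in $G'$. We write $D(v)$ for the vertex set of the subtree rooted at $v$. We show that $U_0,\dots,U_k$ are pairwise disjoint and do not contain $u$.

Let $i\ge1$. In $G'$, the component of $w_i$ in the return forest lies inside $D(w_i)$ and contains no core vertex. A temporal path to $w_i$ therefore has no cross edge, and its tree part ends in $D(w_i)$. Hence

$$U_i\subseteq D(w_i)\cup\{\text{parent of }w_i\}.$$

The vertices $u,w_1,\dots,w_k$ have the same color. So no $w_i$ is a child of $u$, and no two of them are siblings. By the choice of $\sigma$, no $w_i$ is a proper ancestor of another. Thus $U_1,\dots,U_k$ are pairwise disjoint subsets of $D(u)\setminus\{u\}$.

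Next, a temporal path in $G'$ from $D(u)$ to $b_1$ needs a cross edge, and its tree part stays in $D(u)$. It cannot use $\{a_0,b_1\}$: either $u=a_0$ and that edge has been removed, or $a_0\notin D(u)$. The other cross edge leads to $b_0$, which is not connected to $b_1$ by return edges. Hence $U_0\cap D(u)=\emptyset$.

Now take any strategy with which $u$ reaches everyone. Since $u\notin U_i$, its path to $w_i$ starts with an edge $\{u,v\}$ that $u$ purchases. The rest of the path lies in $G'$, so $v\in U_i$. The sets $U_i$ are disjoint, so the strategy contains at least $k+1$ purchases. ∎

## 4 Arbitrary Low Label Model

In this section there are no public edges.

**Definition 9** (Braid). Let $p\ge q\ge2$ and $p+q=n$. A *$(p,q)$-braid* is a double tree whose trees are the paths $a_0,\dots,a_{p-1}$ and $b_0,\dots,b_{q-1}$, each colored alternately with two colors. Its edges are

$$a_{i+1}\to a_i,\quad a_i\to a_{i+2},\quad b_{i+1}\to b_i,\quad b_i\to b_{i+2},\quad a_0\to b_1,\quad b_0\to a_1,$$

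for all indices in range, and its labels satisfy (L1)–(L3).

In a braid, information climbs each path one vertex at a time, crosses over, and descends in steps of two. We show that there are no other equilibria.

Fix an NE. The graph $H$ is connected by Lemma 6. It consists of reports, so every vertex owns at most one of its edges. This leaves two possibilities:

* $H$ is a tree directed toward one vertex.
* $H$ has $n$ edges and consists of a directed cycle $Z$ with trees directed toward it.

In both cases we call $y$ a *child* of $v$ if $y\to v$ is an edge of $H$ that lies on no cycle of $H$.

An edge $u\to v$ of globally smallest label is backward in some foremost tree of $v$. So Lemma 5 gives $m\le2n-3$, and Lemma 6 gives

$$|X|\ge|H|-n+3. \tag{2}$$

**Lemma 10.**

1. *If an edge $u\to v$ of $H$ delivers $x$, then $x$ reaches $u$ before the label of that edge, by a temporal path in $H$ that follows the edge directions.*
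2. *If $w$ is pushed, then $B(w)$ contains every vertex that reaches $w$ within $H$.*
3. *If a bridge of $H$ separates two vertices of $X$, then they are its endpoints, and their completion times equal its label.*

*Proof.* (1) A foremost path from $x$ to $u$ arrives before the label of $u\to v$, which is at most $\tau(u)$. So it avoids that edge and lies in $H$ by Lemma 6. Its last edge is not owned by $u$, and is therefore owned by the preceding vertex. That vertex owns no other edge of $H$, and the argument repeats back to $x$.

(2) The last edge of such a path is not a push and has label at most $\tau(w)$.

(3) Let the bridge have label $t$. All vertices reach both given vertices within $H$, so every vertex has a temporal path that crosses the bridge. Hence both endpoints have completion time at most $t$. Equality holds because the bridge is in $H$. So neither endpoint has an edge of $H$ later than $t$, and a temporal path in $H$ that crosses the bridge ends there. ∎

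**Lemma 11.** *$H$ is not a tree.*

*Proof.* Suppose that it is. By (2) and Lemma 10(3), $X=\{u,v\}$ for an edge $u\to v$ of $H$. Its label $t=\tau(u)=\tau(v)$ is the minimum completion time. Lemma 6 now gives $m=2n-3$. By Lemma 5, each foremost tree has at most one backward edge.

If $v$ owned a report $v\to v'$, its label would be at most $t$, so it would lie in $H$. By Lemma 6, the foremost path from $v'$ to $u$ would be $v',v,u$, which has two backward edges. So $v$ owns no report. Thus $H$ is directed toward $v$ and contains all reports. The other $n-2$ edges are pushes, so every vertex except $u$ and $v$ is pushed.

Suppose that $v$ has a child $y\ne u$. Then $v\in B(y)$, so by (P1) and (P2) some report delivers $v$. This contradicts Lemma 10(1). Hence $u$ is the only child of $v$, and $u$ has a child $y$.

We have $u\in B(y)$, and by Lemma 10(1) the only report that delivers $u$ is its own. So (P1) and (P2) force $\pi(y)=v$. This holds for every child of $u$, so by (P3) there is only one. All vertices other than $u$ and $v$ reach $u$ within $H$ through $y$. Therefore $B(y)=V\setminus\{v\}$, and by (P3) the agent $v$ owns no other push.

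The only edges at $v$ are thus $u\to v$ and $v\to y$. The edge $\{u,y\}$ has label at most $t$, and $v\to y$ has label greater than $t$. So $u$ reaches $v$ through $y$, and it reaches $y$ earlier directly than through $v$. It can drop $u\to v$, a contradiction. ∎

So $H$ contains a directed cycle $Z$ and all $n$ reports, and $|X|\ge3$ by (2). For $z\in Z$ we write $z^-$ and $z^+$ for its predecessor and successor.

**Lemma 12.** *$X$ is the vertex set of $Z$, and all other vertices are pushed. No three consecutive edges of $Z$ have strictly increasing labels, in either direction.*

*Proof.* A vertex $w\notin X$ has an edge outside $H$ to a vertex of smaller completion time. This edge is a push, and by Lemma 4 it points to $w$. So every vertex outside $X$ is pushed.

Suppose that $v\in X$ is not on $Z$. Then it is separated from every other vertex by some bridge. By Lemma 10(3), two further vertices of $X$ are both joined to $v$ by bridges. These two are separated by a bridge without being its endpoints, a contradiction. Hence $X\subseteq Z$.

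We next prove the following statement.

> (∗) Let $v\in X$ have cycle edges $e$ and $e'=\{v,v'\}$ with $\lambda(e)<\lambda(e')$. Then no edge of $H$ at $v'$ is later than $e'$.

Each child of $v$ reaches the other vertices of $X$ through $e$ or $e'$. So $e'$ is the unique latest edge of $H$ at $v$. Every vertex reaches $v$ within $H$, either before time $\lambda(e')$ or through $e'$. In both cases it reaches $v'$ by time $\lambda(e')$. Thus $\tau(v')\le\lambda(e')$, which proves (∗).

Suppose now that some vertex of $Z$ is pushed. Choose such a vertex $w$ with minimum $\tau(w)$, and let $u=\pi(w)$. The set $B(w)$ contains $w^-$, $w$ and $w^+$. By (P1), $u$ is none of them. By (P2), the report of $u$ delivers $w^-$. Lemma 10(1) shows that $u\in Z$ and that the labels increase along $w^-,w,w^+,\dots,u,u^+$. In particular,

$$\lambda(\{u^{--},u^-\})<\lambda(\{u^-,u\})<\lambda(\{u,u^+\}). \tag{3}$$

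Since $\tau(u)<\tau(w)$, we have $u\in X$. By (3) and (∗), the only other cycle vertices that $u$ reaches within $H$ are $u^-$ and $u^+$. As $|X|\ge3$, it follows that $u^-\in X$. Then (∗) applied to $u^-$ contradicts (3).

So all vertices of $Z$ lie in $X$, and the last claim follows from (∗). ∎

**Theorem 13.** *For $n\ge4$, the Nash equilibria of the Arbitrary Low Label model with strict paths are exactly the braids.*

*Proof.* Braids have no public edges, so they are equilibria by Theorem 8. Conversely, consider any NE. By Lemma 12 it has $m=2n-|Z|$ edges, so $|Z|\in\{3,4\}$ by Theorem 1.

Let $y$ be a child of $z\in Z$. Then $z\in B(y)$, so $\pi(y)\ne z$ and the report of $\pi(y)$ delivers $z$. By Lemma 10(1), the labels increase along $Z$ from $z$ up to and including that report. Lemma 12 allows only two such edges. Hence

$$\pi(y)=z^+\quad\text{and}\quad\lambda(\{z,z^+\})<\lambda(\{z^+,z^{++}\}). \tag{4}$$

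**The cycle.** Suppose that $|Z|=3$. Since $n\geq4$, some $z\in Z$ has a child, and the report $z^+\to z^-$ delivers $z$. The edge $\{z,z^-\}$ also carries $z$ to $z^-$, so it must be later than that report. With (4), this gives three consecutive increasing labels, contradicting Lemma 12.

Thus $|Z|=4$. Each of the four ordered pairs of opposite vertices needs a temporal path of two edges on $Z$. A vertex is the middle of at most one such path, so each vertex is the middle of exactly one. Adjacent cycle edges therefore have different labels, and by Lemma 12 the labels alternately rise and fall. We name the cycle

$$a_1\to a_0\to b_1\to b_0\to a_1$$

so that $a_1\to a_0$ and $b_1\to b_0$ are both earlier than the other two edges.

**The trees.** By (4), $a_0$ and $b_0$ have no children, and every child of $a_1$ is pushed by $a_0$. By (P3), $a_1$ has at most one child. If it exists, call it $a_2$. The report of $a_0$ delivers $a_2$, so $a_2\to a_1$ is earlier than $a_1\to a_0$. Further down, the labels increase toward $Z$, because every vertex reaches $X$ within $H$.

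Suppose that we have found $a_2,\dots,a_i$, where each $a_j$ is the only child of $a_{j-1}$ and $\pi(a_j)=a_{j-2}$. Let $y$ be a child of $a_i$, so that $a_i\in B(y)$. A temporal path from $a_i$ that follows the directions of $H$ cannot use $b_1\to b_0$. So (P1), (P2) and Lemma 10(1) give $\pi(y)\in\{a_0,\dots,a_{i-1}\}$.

For $j\le i-2$, the agent $a_j$ already pushes to $a_{j+2}$, and $a_i\in B(a_{j+2})$ by Lemma 10(2). So (P3) leaves only $\pi(y)=a_{i-1}$. It also shows that $y$ is the only child of $a_i$.

By induction, and by the same argument for $b_1$, the edges are those of a braid, up to exchanging the two sides. We have verified (L1) and (L2) along the way. Condition (L3) holds because a push of $u$ is later than $\tau(u)$, whereas the edges of $H$ at $u$ and the push into $u$ are not. ∎

**Corollary 14.** *For every $n\ge4$, the Arbitrary Low Label model with strict paths has an NE, and $\mathrm{PoA}=\mathrm{PoS}=1$. Every NE has diameter at least $n/2-1$, even if labels are ignored. Moreover,*

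$$L_0(n)=\left\lfloor\frac{3\lceil n/2\rceil-1}{2}\right\rfloor\ge\frac{3n}{4}-1 .$$

*Proof.* Every braid has social cost $2n-4$, which is optimal. A path from $a_{p-1}$ to $b_{q-1}$ has at least $\frac{p-2}2+1+\frac{q-2}2=\frac n2-1$ edges.

In a $(p,q)$-braid, consider the $p-1$ tree edges from $a_{p-1}$ to $a_0$, then $a_0\to b_1$, and then the $\lfloor(p-1)/2\rfloor$ edges $a_0\to a_2\to a_4\to\cdots$. Their labels strictly increase in this order. So the lifetime is at least $\lfloor(3p-1)/2\rfloor$, and the standard labeling attains this value. The best choice is $p=\lceil n/2\rceil$. ∎

The proof uses only one label below those present in the graph. It therefore also applies to the strict Uniform Label cost model of Gawendowicz et al., where labels must be positive: for $n\geq 4$, every equilibrium of that model is a braid or uses the label 1.

## 5 Public Edge Model

With two colors, the trees of a double tree cannot branch. Each public edge makes one more color available, and with it one more child per vertex. We show that this use of public edges is optimal up to lower-order terms.

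### 5.1 Upper Bound

**Theorem 15.** *Fix $r\ge1$. For $n\ge r+4$, there is a choice of $r$ public edges that admits an NE with $2n-4$ edges in total and lifetime at most*

$$\frac{r+3}{r+2}\log_{r+1}n+O(\log\log n).$$

*Proof.* Let $c=r+2$, and use the colors $\mathbb Z_c$. For an integer $k\ge2$, let $W_k$ be the set of words over $\mathbb Z_c$ that start with $0$, have no two equal consecutive letters, and contain each letter at most $k$ times.

We build a double tree whose second tree consists of $b_0$ and $b_1$ only. The first tree starts with a path $a_0,\dots,a_{c-1}$, where $a_i$ has color $i$. Below $a_{c-1}$ we attach the prefix tree of $W_k$, rooted at the word $0$. Each word is colored by its last letter. If $|W_k|\geq n$, we delete leaves of the prefix tree until $n$ vertices remain in total.

The coloring is valid, and exactly the $r$ return edges into $a_2,\dots,a_{c-1}$ are public. By Theorem 8, this is an NE. We have $h\le c-1+ck$ and $g\le k+1$, so the standard labeling has lifetime at most $(c+1)(k+1)$.

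It remains to bound $|W_k|$. There are $(c-1)^{k-1}$ words of length $k$ that start with $0$ and have no equal consecutive letters. Among them is a class of at least $(c-1)^{k-1}/(c(k+1)^c)$ words that have the same last letter $\ell$ and the same number of occurrences of each letter.

Since $c\ge3$, we can choose $\varepsilon\in\{1,-1\}$ with $\varepsilon\ne\ell$ in $\mathbb Z_c$. Concatenate any $c$ words of the class, adding $i\varepsilon$ to all letters of word number $i$, for $i=0,\dots,c-1$. The letters at each junction differ, and every letter occurs exactly $k$ times. Hence

$$|W_k|\ge\left(\frac{(c-1)^{k-1}}{c(k+1)^c}\right)^{c}.$$

So $|W_k|\ge n$ for some $k=\frac1c\log_{c-1}n+O(\log\log n)$, which gives the stated lifetime. ∎

### 5.2 Lower Bound

Lemma 5 alone would allow each vertex $r+2$ children, one more than in the construction. To close this gap, we use the following fact about gossip.

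**Lemma 16.** *If a complete call sequence on $n\ge2$ people has a walk that visits everyone, then it has at least $2n-3$ calls.*

*Proof.* We use induction on $n$, following the method of Baker and Shostak [1972]. The case $n=2$ is clear, so let $n\ge3$.

**Case 1: there is a nonempty closed walk.** Let it visit $v=v_0,v_1,\dots,v_k=v$ by calls $c_1,\dots,c_k$, where $k\geq 2$. We may assume that $v$ is not an inner vertex. Define the *proxy* of $v$ to be $v_1$ before $c_2$, to be $v_i$ between $c_i$ and $c_{i+1}$, and to be $v_{k-1}$ after $c_{k-1}$.

In every call of $v$, replace $v$ by its current proxy, and delete the call if its two participants now coincide. This deletes at least $c_1$ and $c_k$.

The proxy changes only along the calls $c_2,\dots,c_{k-1}$, which are kept. Thus every old walk yields a new walk that stays with the proxy whenever the old walk is at $v$. The new sequence on $n-1$ people is therefore complete and has a walk that visits everyone. By induction, the old sequence has at least $2(n-1)-3+2=2n-3$ calls.

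**Case 2: there is no nonempty closed walk.** Let $c=\{v,u\}$ be the first call of $v$, and suppose that $u$ has an earlier call $c'=\{u,w\}$. Take a walk from $v$ to $w$. If it starts with $c$, replace $c$ by $c'$. Otherwise, put $c'$ and $c$ in front of it. In both cases we obtain a closed walk at $w$, a contradiction.

So the first call of each person is also the first call of the partner, and there are $n/2$ first calls. By reversing time, the same holds for last calls. No call is of both kinds, since $n\ge3$ and the sequence is complete.

A walk that visits everyone has at least $n-1$ calls. Apart from its initial and final call, none of them is a first or last call. So there are at least $n+(n-3)$ calls. ∎

Now fix $r\geq 1$ and an NE with at most $r$ public edges and lifetime $L$. Let $\Gamma$ be the set of reports and public edges, and let $\rho$ be a vertex of minimum completion time. All pushes are later than $\tau(\rho)$.

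For each $v\ne\rho$, choose a temporal path to $\rho$ that arrives by time $\tau(\rho)$ and starts as late as possible. Call its first edge the *parent edge* of $v$. The other endpoint is $\rho$ or has a later parent edge. So the parent edges form a spanning tree $I\subseteq\Gamma$ rooted at $\rho$. Its labels increase toward $\rho$ and are at most $\tau(\rho)$, and its depth is at most $L$. From now on, children and subtrees $D(v)$ refer to $I$.

Call a vertex *special* if it is not pushed, or owns no report, or is an endpoint of a public edge or of an edge in $\Gamma\setminus I$. By Lemma 4 we have $n-1\le|\Gamma|\le n+r$. More precisely:

* there are at least $n-1-r$ reports, so at most $r+1$ agents own none;
* $\Gamma\setminus I$ has at most $r+1$ edges;
* there are $m-|\Gamma|\ge n-r-4$ pushes, so at most $r+4$ vertices are not pushed.

Hence at most $6r+7$ vertices are special, and $\rho$ is one of them. Call $w$ *plain* if $D(w)$ contains no special vertex. At most $(6r+7)(L+1)$ vertices are not plain.

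**Lemma 17.** *Let $w$ be plain.*

1. *The parent edge of $w$ is its report, and it is the only edge of $\Gamma$ that leaves $D(w)$.*
2. *This report carries exactly the vertices of $D(w)$ to the parent, and it delivers all of them. If $w$ pushes to $w'$, then $B(w')\subseteq D(w)$ and $w'$ is plain.*
3. *If $x\in B(w)\setminus D(w)$, then the report of $w$ is backward in every foremost tree of $x$.*

*Proof.* (1) All edges of $\Gamma$ that meet $D(w)$ belong to $I$, and every vertex of $D(w)$ owns a report. A leaf can only own its parent edge. The same follows for the other vertices by induction from the leaves.

(2) Up to time $\tau(\rho)$, the report is the only edge between $D(w)$ and the other vertices. So no temporal path enters or leaves $D(w)$ earlier than the report, or at the same time by another edge. Every vertex of $D(w)$ reaches $w$ along $I$ before the report. This proves the first sentence. The second follows from (P2) and $w'\in B(w')$.

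(3) Some edge with label at most $\tau(w)$, other than the push into $w$, carries $x$ to $w$. It is not a push of $w$, since those are later than $\tau(w)$. By (2), no report of a child carries $x$ to $w$. So it is the report of $w$. This report is earlier than all pushes, and is therefore the unique earliest edge that carries $x$ to $w$. ∎

For a plain vertex $x$, let $Q_x$ be the set of plain vertices $w$ with $x\in B(w)$. By (P3), every agent pushes to at most one member of $Q_x$. By Lemma 4, the pushes between members of $Q_x$ then partition it into directed paths, possibly single vertices. We call these paths the *chains* of $x$.

**Lemma 18.** *Every plain vertex has at most $r+2$ chains.*

*Proof.* Let $T$ be a foremost tree of a plain vertex $x$, and let $w\ne x$ be the last vertex of one of its chains. The pushes of $w$ lead to plain vertices outside $Q_x$, so they all deliver $x$. If $x\in D(w)$, then the report of $w$ delivers $x$ too, and $w$ is full. Otherwise the report of $w$ is backward by Lemma 17(3).

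Suppose that there are at least $r+3$ chains. Their last vertices then contribute at least $r+2$ to the left side of Lemma 5. It follows that $m=2n-4$, that $T$ contains no public edge, and that every backward edge of $T$ is the report of a plain vertex.

Consider the path of $T$ from $x$ to a vertex $v\in X$. By Lemma 6, it lies in $H\subseteq\Gamma$. A backward edge would take it into $D(w)$ for some plain $w$, and by Lemma 17(1) it could not leave again. This is impossible, because $v$ is not pushed and is therefore special. So the path consists of forward reports.

Every agent owns at most one report. Hence the paths from $x$ to the vertices of $X$ are all initial parts of the longest one, $P$. This path visits all of $X$ and ends in $X$.

List the edges of $H$ in order of their labels. In this call sequence, everyone has a walk to every vertex of $X$. Append $n-|X|$ calls that continue $P$ through all vertices outside $X$. The resulting sequence is complete and has a walk that visits everyone. By Lemma 6, it has $|H|+n-|X|\le m=2n-4$ calls. This contradicts Lemma 16. ∎

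**Theorem 19.** *For every fixed $r\ge1$,*

$$L_r(n)=\frac{r+3}{r+2}\log_{r+1}n\pm O(\log\log n).$$

*Proof.* The upper bound is Theorem 15. For the lower bound, we bound the branching and the height of the plain subtrees.

**Branching.** If $w$ is a plain child of any vertex $v$, then $v\in B(w)\setminus D(w)$. By Lemma 17(3) and Lemma 5, every vertex has at most $r+2$ plain children.

If $x$ is plain, then $x$ and its children lie in $Q_x$. Each of them is the last vertex of its chain, by (P1) for $x$ and by Lemma 17(2) for the children. By Lemma 18, a plain vertex therefore has at most $r+1$ children.

Let $h$ be the largest number of plain vertices on a path of $I$ toward $\rho$. Each maximal plain subtree has at most $(r+1)^h$ vertices. Hence

$$n\le(6r+7)(L+1)\bigl(1+(r+2)(r+1)^h\bigr). \tag{5}$$

**Height.** Suppose that $h\geq1$, and take a path with $h$ plain vertices, of which $x$ is the lowest. Their reports have $h$ different labels, all at most $\tau(\rho)$.

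These $h$ vertices lie in $Q_x$, since $x$ reaches them along $I$. By Lemma 18, some chain of $x$ has at least $h/(r+2)$ vertices. By Lemma 4, the pushes into the vertices of a chain have different labels, all greater than $\tau(\rho)$. Therefore

$$L\ge h+\frac h{r+2}=\frac{r+3}{r+2}\,h, \tag{6}$$

which also holds for $h=0$.

If $L>2\log_2n$, the claimed lower bound is immediate. Otherwise (5) gives $h\ge\log_{r+1}n-O(\log\log n)$, and (6) completes the proof. ∎

## 6 Outlook and Open Questions

With strict paths and arbitrary integer labels, every equilibrium on $n\ge4$ agents has optimal cost and linear lifetime. One well-placed public edge makes logarithmic lifetime possible with the same total number of edges.

Our results on public edges concern the best equilibrium. Can a planner place a constant number of public edges so that *every* equilibrium is fast? It also remains to determine $L_r(n)$ when $r$ grows with $n$. Finally, our fast equilibria give the same label to the edges from siblings. It would be interesting to know the best lifetime with public edges when adjacent edges must have different labels.
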